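# Sharp Continuity Conditions for BFGS Quasi-Newton Methods for Nonlinear Equations under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine how much continuity of the Jacobian the BFGS update needs near a possibly nonisolated solution. We assume a local error bound and a Jacobian that has modulus of continuity $\omega$ and is symmetric positive semidefinite at nearby solutions. The initial matrix is close to a positive definite matrix that agrees with the Jacobian on its range, and nothing is assumed about later matrices. Put $\Phi(t)=\int_t^1\omega(s)^2/(s\log(1/\omega(s)))\,ds$. For error bound constants greater than one, the BFGS trust region method studied by Fu is locally superlinearly convergent on all such problems if and only if $\Phi$ is bounded. For BFGS with unit steps and any error bound constant, the exact condition is $\Phi(t)=o(\log(1/\omega(t)))$. When these conditions fail, convergence itself can be lost, from starting points arbitrarily near a solution. For $\omega(t)=(\log(1/t))^{-a}$, the two conditions are $a>1/2$ and $a\ge 1/2$.**

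Index Terms—**nonlinear equations, BFGS, trust region method, local error bound, modulus of continuity, counterexample**

## I. Introduction

We study the local behaviour of quasi-Newton methods for the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J$. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean or spectral norm, and $N(x,b)$ for the closed ball with centre $x$ and radius $b$.

Let $F_k=F(x_k)$, $d_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. The BFGS update is

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}. \tag{2}$$

The classical method takes the unit step $d_k=-B_k^{-1}F_k$. Broyden, Dennis and Moré [2] proved its local superlinear convergence when $J$ is Hölderian continuous and $J(x^*)$ is symmetric positive definite. The analysis of Byrd and Nocedal [3] requires only that the errors $\|y_k-J(x^*)d_k\|/\|d_k\|$ be summable. For linearly convergent iterates, this holds when the modulus of continuity of $J$ satisfies the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$. For uniformly convex minimization with a line search, Griewank [6] obtained R-superlinear convergence when the gradient is Lipschitz and strictly differentiable at the minimizer. All these results concern nonsingular solutions.

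Yuan, Wei and Lu [10] combined (2) with the subproblem

$$\min\ q_k(d)=\tfrac12\|F_k+B_kd\|^2\quad\text{subject to}\quad\|d\|\le c^p\|F_k\|, \tag{3}$$

where $0<c<1$ and $p=0,1,\dots$. Fu [5] analysed this method under Hölderian continuity of order $\upsilon$, with nonsingularity replaced by the following condition (see also [9], [11]).

*Definition 1.1:* The local error bound holds at $x^*\in X^*$ with constant $c_1>0$ if, for some $b>0$,

$$c_1\,dist(x,X^*)\le\|F(x)\|,\qquad\forall x\in N(x^*,b). \tag{4}$$

Theorem 3.1 of [5] gives the order $1+\upsilon$. Its hypotheses include $c_1\ge1$, convergence of the iterates to $X^*$, and

$$\|B_k-J(x_k)\|=O(dist(x_k,X^*)). \tag{5}$$

The last two are assumptions on the run, and the proof does not use (2). We ask how far the continuity of $J$ can be weakened under (4) when convergence has to come from the update itself. The matrices (2) remain symmetric positive definite, so (5) forces $J$ to be symmetric positive semidefinite at the limit. We therefore assume this property at the solutions, and we drop the assumptions on the run.

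*Definition 1.2:* A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1/2]$ that vanishes exactly at $0$. For $0<t\le1$ we set

$$\Phi(t)=\int_t^1\frac{\omega(s)^2}{\log(1/\omega(s))}\,\frac{ds}{s}. \tag{6}$$

On this class of problems, with the initial matrices specified in Section II, we prove two exact criteria. For $c_1>1$, the trust region method is always locally superlinearly convergent if and only if

$$\Phi(t)=O(1)\qquad(t\to0). \tag{7}$$

The unit step method is always locally superlinearly convergent if and only if

$$\Phi(t)=o\big(\log(1/\omega(t))\big)\qquad(t\to0). \tag{8}$$

For example, $\omega(t)=(\log(1/t))^{-a}$ satisfies the Dini condition for $a>1$, condition (7) for $a>1/2$, and condition (8) for $a\ge1/2$.

Both criteria come from the block of $B_k$ that couples the range of the Jacobian to its kernel. This block is absent at a nonsingular solution. At a singular one it can grow exponentially in $\Phi$. Our examples stall the trust region method once the block reaches a large constant, and make the unit step method diverge once it reaches the order of $1/\omega$.

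The use of a Frobenius norm as a potential goes back to [2]. Prescribing a BFGS trajectory and then interpolating a function is the approach of Dai [4] and Mascarenhas [8]. Liu, Li and Wen [7] used it, with disjoint bump functions, to show that BFGS with exact line search can have Q-order one at a nondegenerate minimizer. To our knowledge, the criteria (7) and (8) for BFGS under an error bound are new.

Section II states the methods and estimates one update. Section III proves that (7) and (8) are sufficient, Section IV proves that they are necessary, and Section V concludes.

## II. BFGS Trust Region Quasi-Newton Method and Its One-Step Estimates

Write $d_k^p$ for the solution of (3), and put

$$Ared_k=\tfrac12\|F_k\|^2-\tfrac12\|F(x_k+d_k^p)\|^2,\qquad Pred_k=q_k(0)-q_k(d_k^p).$$

The first algorithm is that of [5], with stopping tolerance zero.

**Algorithm 2.1.**

Step 0. Fix $\rho,c\in(0,1)$, a point $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

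Step 1. Stop if $F_k=0$. Otherwise put $p=0$.

Step 2. Compute $d_k^p$ from (3).

Step 3. If $r_k^p:=Ared_k/Pred_k<\rho$, increase $p$ by one and return to Step 2. Otherwise put $d_k=d_k^p$ and $x_{k+1}=x_k+d_k$.

Step 4. Obtain $B_{k+1}$ from (2) if $y_k^Td_k>0$, and keep $B_{k+1}=B_k$ if not.

Step 5. Increase $k$ by one and return to Step 1.

**Algorithm 2.2.** Replace Steps 2 and 3 by $d_k=-B_k^{-1}F_k$ and $x_{k+1}=x_k+d_k$.

**Assumption 2.1** (i) The error bound (4) holds at $x^*\in X^*$.

(ii) $J(x)$ is symmetric positive semidefinite for $x\in X^*\cap N(x^*,b)$.

(iii) There is $c_2>0$ such that $\|J(x)-J(y)\|\le c_2\,\omega(\|x-y\|)$ for $x,y\in N(x^*,b)$.

We often use that concavity gives $\omega(\lambda t)\ge\lambda\omega(t)$ for $0\le\lambda\le1$.

*Definition 2.1:* A symmetric positive definite matrix $B_*$ is *compatible* with $x^*$ if $B_*v=J(x^*)v$ for every $v$ in the range of $J(x^*)$. An algorithm is *locally superlinearly convergent* at $x^*$ if, for each compatible $B_*$, every run with $(x_0,B_0)$ close enough to $(x^*,B_*)$ either stops at a solution or converges to a solution with

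$$dist(x_{k+1},X^*)=o(dist(x_k,X^*)).$$

If $J(x^*)$ is nonsingular, then $B_*=J(x^*)$, which is the setting of [2].

The first lemma is a form of the known constancy of the rank on the solution set; see Behling and Iusem [1].

*Lemma 2.1:* Under Assumption 2.1, at every solution $\bar x$ near $x^*$ the nonzero eigenvalues of $J(\bar x)$ are at least $c_1$. The orthogonal projector $Q(\bar x)$ onto $\ker J(\bar x)$ is continuous on these solutions.

*Proof:* Let $J(\bar x)v=\lambda v$ with $\lambda>0$ and $\|v\|=1$. For small $t>0$, let $\hat x$ be a solution nearest to $\bar x+tv$. Then $\|\hat x-\bar x\|\le2t$, so $J(\bar x)(\hat x-\bar x)=o(t)$ and $v^T(\hat x-\bar x)=o(t)$. Hence $dist(\bar x+tv,X^*)\ge t-o(t)$, while $\|F(\bar x+tv)\|=\lambda t+o(t)$. Now (4) gives $\lambda\ge c_1$. Consequently $Q(\bar x)$ is the continuous function $\max\{0,1-\lambda/c_1\}$ applied to $J(\bar x)$. ■

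A *chain* is a sequence of pairs $(g_k,B_k)$ in which $B_0$ is symmetric positive definite and $B_{k+1}$ is given by Step 4 with $d_k=-B_k^{-1}g_k$ and $y_k=g_{k+1}-g_k$. A chain remains a chain when all $g_k$ are multiplied by one positive number. It also remains a chain under the change of variables

$$\tilde g_k=T^Tg_k,\qquad\tilde d_k=T^{-1}d_k,\qquad\tilde B_k=T^TB_kT, \tag{9}$$

where $T$ is nonsingular. For a single step we omit $k$ and write $+$ for $k+1$. With $\gamma=-g^Td$, formula (2) becomes

$$B_+-B=\frac1{y^Td}\Big(g_+g_+^T-gg_+^T-g_+g^T-\frac{g_+^Td}{\gamma}\,gg^T\Big). \tag{10}$$

Split vectors as $v=(v',v'')\in R^m\times R^{n-m}$, and let $P=\mathrm{diag}(I_m,0)$. Primes always denote these components. Define blocks $G$, $D$ and $E$ by

$$B=\begin{pmatrix}*&G^T\\G&D\end{pmatrix},\qquad H=B^{-1}=\begin{pmatrix}I+E&*\\ *&*\end{pmatrix}.$$

With $Z=-D^{-1}G$, block inversion gives

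$$(Hv)'=(I+E)(v'+Z^Tv''),\qquad(Hv)''=Z(Hv)'+D^{-1}v''. \tag{11}$$

In the next two lemmas, $\eta>0$ is sufficiently small. It depends only on $n$, as do $C$ and the constants in $O(\cdot)$. The block $G$ is allowed to be large.

*Lemma 2.2:* Consider a step of a chain with $g\ne0$, and put $\epsilon=\|g_+\|/\|g\|$. Suppose that $z\ge1$ and $w>0$ satisfy

$$\|E\|\le\eta,\qquad\|D-I\|\le\eta,\qquad\|G\|\le z,\qquad\delta:=zw\le\eta,$$

and that

$$\|y'-d'\|\le w\|d\|,\qquad\|g''\|\le w\|g\|,\qquad\|g_+''\|\le w\|g_+\|. \tag{12}$$

Then $y^Td>0$, $\epsilon\le1/2$, and

$$\epsilon\le C(\|E\|+\delta),\qquad\|Ed'\|\le C(\epsilon+\delta)\|g\|, \tag{13}$$

$$\|G_+-G\|\le Cw\epsilon,\qquad\|D_+-D\|\le Cw^2\epsilon. \tag{14}$$

*Proof:* Normalize $\|g\|=1$. Since $Z=O(z)$, (11) gives

$$d'=-(I+E)g'+O(\delta),\qquad d''=O(z).$$

By (12), $y'=d'+O(\delta)$, so $g_+'=-Eg'+O(\delta)$. Also $\|g_+\|\le2\|g_+'\|$ and $Ed'=-(I+E)Eg'+O(\delta)$. These relations prove (13) and $\epsilon\le1/2$.

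Next, $g''^Td''=O(\delta)$ and $g_+''^Td''=O(\delta\epsilon)$. Therefore

$$\gamma=1+O(\eta),\qquad g_+^Td=O(\epsilon),\qquad y^Td=1+O(\eta).$$

The lower blocks of (10), together with (12), now give (14). ■

*Lemma 2.3:* Under the hypotheses of Lemma 2.2, and with $d_+=-H_+g_+$,

$$\mathrm{tr}\,E_+^2\le\mathrm{tr}\,E^2-\epsilon^2/C+C\delta^2, \tag{15}$$

$$\mathrm{tr}\,E_+^4\le\mathrm{tr}\,E^4-\epsilon^4/C+C\delta\big(\epsilon\delta+\|E_+d_+'\|/\|g\|\big). \tag{16}$$

*Proof:* Again let $\|g\|=1$. As $d-Hy=-Hg_+$, the inverse form of (2) is

$$H_+-H=dv^T+vd^T,\qquad v=-\frac{Hg_+}{y^Td}+\frac{y^THg_+}{2(y^Td)^2}\,d.$$

By (11), $(Hg_+)'=g_+'+O(\eta\epsilon)$ and $(Hg_+)''=O(z\epsilon)$. Since $y'=-g'+O(\eta)$ and $y''=O(w)$, we get $y^THg_+=-g'^Tg_+'+O(\eta\epsilon)$. Thus

$$v'=-g_+'+\tfrac12(g'^Tg_+')g'+O(\eta\epsilon),\qquad v''=O(z\epsilon).$$

The matrix $Y=E_+-E=d'v'^T+v'd'^T$ therefore satisfies

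$$\epsilon/3\le\|d'\|\,\|v'\|\le\|Y\|\le C\epsilon.$$

In particular $E_+=O(1)$, and (14) gives $Z_+=O(z)$. Applying (11) to $H_+y=d$, we obtain $d'=(I+E_+)(d'+O(\delta))$. Hence

$$E_+d'=O(\delta). \tag{17}$$

It follows that

$$\mathrm{tr}\,E_+^2-\mathrm{tr}\,E^2=4v'^TE_+d'-\mathrm{tr}\,Y^2\le C\epsilon\delta-\epsilon^2/9,$$

which implies (15).

For (16), the formula for $H_+$ gives $d_+=\gamma v+\theta d$, where

$$\theta=-\frac{y^THg_+}{2y^Td}-v^Tg_+=O(\epsilon).$$

Together with (17), this yields

$$\|E_+v'\|\le C(\|E_+d_+'\|+\epsilon\delta). \tag{18}$$

Let $X_t=E_+-tY$. The second derivative of $\mathrm{tr}\,X_t^4$ is

$$8\,\mathrm{tr}(X_t^2Y^2)+4\,\mathrm{tr}(X_tYX_tY)\ge4\|X_tY\|_F^2.$$

Moreover,

$$\int_0^1(1-t)\|E_+Y-tY^2\|_F^2\,dt\ge\|Y^2\|_F^2\int_0^1(1-t)(t-\tfrac13)^2dt=\frac{\mathrm{tr}\,Y^4}{36}.$$

Taylor's formula therefore gives

$$\mathrm{tr}\,E_+^4-\mathrm{tr}\,E^4\le8(E_+d')^TE_+(E_+v')-\tfrac19\mathrm{tr}\,Y^4.$$

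Inserting (17) and (18) proves (16). ■

## III. Local Convergence Rate

We first sum the estimates along a chain, and then apply the result to the two algorithms.

*Lemma 3.1:* Assume (8), and let $L\ge1$ and $\theta>0$. There is $\tau>0$, depending only on $n,\omega,L,\theta$, with the following property. Consider a chain with nonzero $g_0,\dots,g_{N+1}$, and put

$$t_k=\|g_k\|^{1/2},\qquad\omega_k=\omega(t_k),\qquad\epsilon_k=\|g_{k+1}\|/\|g_k\|.$$

Suppose that $\|g_0\|\le\tau$, $\|B_0-I\|\le\tau$, and (12) holds at each step $k\le N$ with $w=L\omega_k$. Then $\sum_{k\le N}\epsilon_k^4\le\theta$, and for $k\le N+1$,

$$\|E_k\|\le\theta,\qquad\|D_k-I\|\le\theta,\qquad z_k:=1+\max_{j\le k}\|G_j\|\le\omega_k^{-1/6}. \tag{19}$$

If (7) holds, then also $\|G_k\|\le\theta$ for $k\le N+1$.

*Proof:* We may assume $\theta\le\eta$. Constants may depend on $L$, and $o(1)$ denotes a quantity that tends to zero with $\tau$, uniformly in the chain and all indices.

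The bounds (19) hold for $k=0$. Suppose that they hold for $k\le l$, where $l\le N$. Put $\delta_k=\omega_k^{5/6}$, so that $z_k\omega_k\le\delta_k$. For small $\tau$, Lemmas 2.2 and 2.3 apply successively at steps $0,\dots,l$, and $t_k$ decreases. Multiply (15) by positive nonincreasing weights $a_k$ and sum by parts. For $j\le l$, this gives

$$\sum_{k\le j}a_k\epsilon_k^2\le Ca_0\,\mathrm{tr}\,E_0^2+C\sum_{k\le j}a_kz_k^2\omega_k^2. \tag{20}$$

We use three choices of weights.

*(a) The sums $S_j=\sum_{k\le j}\omega_k^2$.* We claim that

$$\omega_{k+1}^2\le\omega_k\epsilon_k^2+5\big(\Phi(t_{k+1})-\Phi(t_k)\big). \tag{21}$$

This is clear if $\epsilon_k^2\ge\omega_k$. Otherwise, concavity gives $\omega_{k+1}\ge\epsilon_k^{1/2}\omega_k\ge\epsilon_k^{5/2}$. Then $\log(1/\omega_{k+1})\le5\log(t_k/t_{k+1})$, and

$$\Phi(t_{k+1})-\Phi(t_k)\ge\frac{\omega_{k+1}^2}{\log(1/\omega_{k+1})}\log\frac{t_k}{t_{k+1}}\ge\frac{\omega_{k+1}^2}5 .$$

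So (21) holds in both cases.

With $a_k=\omega_k$, (20) gives $\sum_{k\le j}\omega_k\epsilon_k^2\le o(1)+C\omega_0^{2/3}S_j$. Summing (21) over $k<j$ and absorbing the last term, we find

$$S_j\le o(1)+10\big(\Phi(t_j)-\Phi(t_0)\big),\qquad j\le l. \tag{22}$$

By (8), $S_j\le o(1)\log(1/\omega_j)$. In particular $\omega_j\le e^{-S_j}$, and so

$$\sum_{k\le l}\delta_k^3=\sum_{k\le l}\omega_k^{5/2}\le\omega_0^{1/4}\sum_{k\le l}\omega_k^2e^{-S_k/4}\le\omega_0^{1/4}\int_0^\infty e^{-s/4}ds=o(1). \tag{23}$$

*(b) The block $G$.* By (14), and by (20) with $a_k=z_k^{-2}$,

$$\log z_{l+1}\le\log z_0+C\sum_{k\le l}\frac{\omega_k\epsilon_k}{z_k}\le o(1)+C\sum_{k\le l}\Big(\omega_k^2+\frac{\epsilon_k^2}{z_k^2}\Big)\le o(1)+CS_l.$$

Hence $z_{l+1}\le\omega_l^{-1/6}\le\omega_{l+1}^{-1/6}$ for small $\tau$. Under (7), the right side of (22) is $o(1)$, so $z_{l+1}=1+o(1)$.

*(c) The blocks $D$ and $E$.* Put $\delta_{-1}=\delta_0$. By (20) with $a_k=\delta_{k-1}$, and by (23),

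$$\sum_{k\le l}\delta_k\epsilon_k^2\le\sum_{k\le l}\delta_{k-1}\epsilon_k^2=o(1). \tag{24}$$

Since $\omega_k^2\epsilon_k\le\delta_k^3+\delta_k\epsilon_k^2$, (14) gives $\|D_{l+1}-I\|=o(1)$.

For $k<l$, apply (13) at step $k+1$. It bounds the last term of (16) by

$$C\delta_k\epsilon_k(\delta_k+\epsilon_{k+1})\le C(\delta_k^3+\delta_k\epsilon_k^2+\delta_k\epsilon_{k+1}^2).$$

Summing (16) and using (23) and (24), we get $\mathrm{tr}\,E_l^4+\sum_{k<l}\epsilon_k^4=o(1)$. Then (13) and (15) give $\epsilon_l=o(1)$ and $\|E_{l+1}\|=o(1)$.

Thus (19) holds for $k=l+1$, with $\tau$ independent of $l$. The other assertions follow from (b) and (c) with $l=N$. ■

*Theorem 3.1:* Let Assumption 2.1 and (8) hold. Then Algorithm 2.2 is locally superlinearly convergent at $x^*$.

*Proof:* Fix a compatible $B_*$. Here $o(1)$ refers to $(x_0,B_0)\to(x^*,B_*)$ and is uniform in the indices. We prove by induction on $N$ that, until the algorithm stops,

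$$\|F_{k+1}\|\le\tfrac14\|F_k\|\quad(k<N),\qquad\|d_k\|\le\|F_k\|^{1/2}\quad(k\le N). \tag{25}$$

This holds for $N=0$. Assume (25) and $F_{N+1}\ne0$. Then $\|x_j-x_k\|\le2\|F_k\|^{1/2}$ for $k\le j\le N+1$. Let $\bar x$ be a solution nearest to $x_N$. We have $\bar x=x^*+o(1)$, and for each $k\le N$ both $x_k$ and $x_{k+1}$ lie within $C\|F_k\|^{1/2}$ of $\bar x$. Hence

$$\|y_k-J(\bar x)d_k\|\le C\omega(\|F_k\|^{1/2})\|d_k\|. \tag{26}$$

Let $x\in\{x_k,x_{k+1}\}$, and let $\hat x$ be a solution nearest to $x$. Integrating $J$ from $\hat x$ to $x$ and using (4), we obtain

$$\|F(x)-J(\bar x)(x-\hat x)\|\le C\omega(\|F_k\|^{1/2})\|F(x)\|. \tag{27}$$

Put $\bar B=J(\bar x)+Q(\bar x)B_*Q(\bar x)$. Compatibility and Lemma 2.1 give $\bar B=B_*+o(1)$. Also $\bar B^{-1/2}J(\bar x)\bar B^{-1/2}=I-Q(\bar x)$. So there is a matrix $T$ with

$$T^T\bar BT=I,\qquad T^TJ(\bar x)T=P,$$

where $m$ is the rank of $J(\bar x)$. Both $\|T\|$ and $\|T^{-1}\|$ are bounded independently of $N$.

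Apply (9) to the chain $(F_k,B_k)$, $k\le N+1$. By (26) and (27), the transformed chain satisfies the hypotheses of Lemma 3.1 with $L$ independent of $N$. We conclude that

$$\sum_{k\le N}\big(\|F_{k+1}\|/\|F_k\|\big)^4=o(1). \tag{28}$$

By (11), (19) and $\omega(t)\ge\omega(1)t$, we also have

$$\|B_{N+1}^{-1}\|\le C\omega_{N+1}^{-1/3}\le C\|F_{N+1}\|^{-1/6}.$$

These two estimates give (25) for $N+1$.

By (25), an infinite run converges to a solution. By (28), $\|F_{k+1}\|/\|F_k\|\to0$. Finally, $\|F(x)\|$ and $dist(x,X^*)$ are comparable near $x^*$. ■

*Theorem 3.2:* Let Assumption 2.1 hold with $c_1>1$, and assume (7). Then Algorithm 2.1 is locally superlinearly convergent at $x^*$. Along these local runs every step is accepted with $p=0$, and in an infinite run the iterates converge Q-superlinearly to their limit.

*Proof:* Since (7) implies (8), we may consider the run of Algorithm 2.2 in the preceding proof. The last assertion of Lemma 3.1 and (11) give $B_k=B_*+o(1)$ for all $k$. By (27), $F_k$ lies within $o(1)\|F_k\|$ of the range of $J(x^*)$. On this range $B_*^{-1}$ has norm at most $1/c_1$, by Lemma 2.1. Therefore

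$$\|B_k^{-1}F_k\|\le(1/c_1+o(1))\|F_k\|<\|F_k\|.$$

The unit step is thus the unique solution of (3) for $p=0$. By (28), its ratio is $r_k^0=1-\|F_{k+1}\|^2/\|F_k\|^2\ge\rho$. So the two algorithms generate the same sequence. If $x_\infty$ is its limit, then

$$\|F_k\|/C\le\|x_k-x_\infty\|\le\sum_{j\ge k}\|F_j\|\le\tfrac43\|F_k\|,$$

which gives the last assertion. ■

## IV. Counterexamples

In this section $n\in\{2,3\}$ and $m=n-1$, so $v''$ is the last coordinate of $v$. We construct chains along which $G_k$ grows, and realize them as runs on one gradient system. The first lemma describes data that can be interpolated while keeping the error bound.

*Lemma 4.1:* Let $x_j,g_j$ $(j\ge0)$ be nonzero vectors. Put $R_j=\|x_j\|$, and suppose that $R_{j+1}\le R_j/2$ and

$$\|g_j'-x_j'\|\le L\omega(R_j)R_j,\qquad|g_j''|\le L\omega(R_j)\|g_j'\|. \tag{29}$$

If $R_0$ is small enough in terms of $L$ and $\omega$, there is $\varphi\in C^2(R^n)$ such that $F=\nabla\varphi$ satisfies Assumption 2.1 at $x^*=0$, with $c_1=3/4$ and any $b$. Moreover,

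$$F(x_j)=g_j,\qquad J(0)=P,\qquad\sup_x\|J(x)-P\|\le C\omega(R_0),$$

where $C$ depends only on $L$.

*Proof:* Take a smooth function $\chi$ that equals one near $0$ and has support in $N(0,1/4)$. Define

$$U_j(x)=\chi\Big(\frac{x-x_j}{R_j}\Big)\Big(g_j'-x_j'+(x''-x_j'')\frac{g_j''\,g_j'}{\|g_j'\|^2}\Big),$$

$$U(x)=x'+\sum_jU_j(x),\qquad\varphi=\tfrac12\|U\|^2.$$

The supports of the $U_j$ are disjoint. Hence $\varphi=\frac12\|x'\|^2+\sum_j\varphi_j$, with $\varphi_j=x'^TU_j+\frac12\|U_j\|^2$. For $0\le l\le3$, (29) bounds the derivatives of order $l$ of $U_j$ by $C\omega(R_j)R_j^{1-l}$, and those of $\varphi_j$ by $C\omega(R_j)R_j^{2-l}$. So the two series converge in $C^1$ and $C^2$, respectively. This gives $F(0)=0$, $J(0)=P$ and the bound on $J-P$.

By concavity,

$$\|\nabla^2\varphi_j(x)-\nabla^2\varphi_j(y)\|\le C\omega(R_j)\min\{1,\|x-y\|/R_j\}\le C\omega(\|x-y\|).$$

At most two indices contribute to $J(x)-J(y)$, so Assumption 2.1(iii) holds.

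Let $J_U$ be the Jacobian of $U$. Then $F=J_U^TU$, and substitution gives $F(x_j)=g_j$. For small $R_0$ we have $\|J_U-(I_m\ \ 0)\|\le1/8$, so $\|F\|\ge\frac78\|U\|$. Thus $X^*=\{U=0\}$ consists of minimizers of $\varphi$, which proves (ii).

For fixed $x''$, the map $x'\mapsto x'-U(x',x'')$ is a contraction with constant $1/8$. Its fixed point lies within $\frac87\|U(x)\|$ of $x'$. Therefore $\|F(x)\|\ge\frac{49}{64}dist(x,X^*)$, which proves (i). ■

Introduce the shears and the matrices

$$T_\xi=I+\xi e_ne_1^T,\qquad B(\xi)=T_\xi^{-T}T_\xi^{-1}=P+(e_n-\xi e_1)(e_n-\xi e_1)^T.$$

Note that $B(0)=I$, $T_\xi T_\zeta=T_{\xi+\zeta}$, and $T_\xi^T$ fixes every vector $(u,0)$. For $n=2$, let $u_1=1$. For $n=3$, fix pairwise nonparallel unit vectors $u_1,u_2,u_3\in R^2$. Constants below may depend on the $u_i$.

*Lemma 4.2:* Let $0<h\le\delta$, with $\delta$ sufficiently small, and let $\|\hat g\|\le h^{72}$. There is a finite chain that starts at $((u_1,0),I)$ and ends at $(\hat g,B(\delta h))$. Before its end, every $g_k$ is a multiple of some $(u_i,\phi)$ with $|\phi|\le h$, and

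$$\|B_k-I\|\le C\delta,\qquad\|g_{k+1}\|\le C\delta\|g_k\|,\qquad\|g_k\|\ge h^{72}.$$

*Proof:* We use two kinds of steps. Suppose that $\|B-I\|\le1/2$ and that $g$ is a nonzero multiple of a vector $v$ with $1\le\|v\|\le2$.

- For small $s\ne0$, choose $g_+=-s(v^TB^{-1}v)g$. Then (10) gives exactly $B_+=B+svv^T$.
- Choose any $g_+$ with $\|g_+\|\le h^4\|g\|$. Then (10) gives $B_+=B+O(h^4)$.

In both cases $y^Td>0$.

Let $v_1,v_2,v_3$ be $(u_1,0),(u_1,h),(u_1,-h)$. If $n=3$, let also $v_4,v_5,v_6$ be $(u_2,0),(u_3,0),(u_2,h)$. The $\ell=n(n+1)/2$ matrices $v_iv_i^T$ form a basis of the symmetric matrices. Write $\lambda(X)$ for the coordinates of $X$ in this basis, and put $\Lambda=\mathrm{diag}(I_m,h)$. The vectors $\Lambda^{-1}v_i$ do not depend on $h$. Hence, for a constant $C_0\ge1$,

$$\|\lambda(X)\|_\infty\le C_0\|\Lambda^{-1}X\Lambda^{-1}\|\le C_0h^{-2}\|X\|.$$

For $X_0=B(\delta h)-I$, the first inequality gives $\|\lambda(X_0)\|_\infty\le2C_0\delta$.

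Given $a\in R^\ell$ with $\|a\|_\infty\le3C_0\delta$, start at $(v_1,I)$ and take three steps for each $i=1,\dots,\ell$. The first two are of the first kind, with $v=v_i$ and with $s=a_i+4C_0\delta$ and $s=-4C_0\delta$. For $i<\ell$, the third moves to the positive multiple of $v_{i+1}$ of norm $h^4\|g\|$. For $i=\ell$, it moves to $\hat g$.

There are at most $18$ steps. Inductively $B_k=I+O(\delta)$, and every step except the last has $h^4\le\|g_+\|/\|g\|\le C\delta$. All residuals before the end therefore have norm at least $h^{68}$, so the last step is of the second kind. The final matrix is

$$I+\sum_ia_iv_iv_i^T+W(a),$$

where $W$ is continuous and $W(a)=O(h^4)$.

For small $\delta$, we have $\|\lambda(X_0-W(a))\|_\infty\le2C_0\delta+Ch^2\le3C_0\delta$. By Brouwer's theorem, the map $a\mapsto\lambda(X_0-W(a))$ has a fixed point in the cube. For this $a$, the final matrix is $I+X_0=B(\delta h)$. ■

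We call this chain a *cycle*. The integral (6) measures how many cycles fit between two scales.

*Lemma 4.3:* Let $K\ge1$, $0<t<\tau\le1$ and $K\omega(\tau)<1/2$. There are numbers $h_j>0$ and $\alpha_j\in(0,\tau]$, $0\le j<M$, such that $\alpha_{j+1}\le h_j^{72}\alpha_j$ for $j<M-1$, and

$$\tfrac12\omega(t)\le h_j\le K\omega(h_j^{72}\alpha_j),\qquad\sum_{j<M}h_j^2\ge K^2\Big(\frac{\Phi(t)-\Phi(\tau)}{576}-1\Big). \tag{30}$$

Moreover, $h_j\le K\omega(\tau)$.

*Proof:* Consider the nonempty intervals

$$V_i=\{s\in[t,\tau]:2^{-i}\le\omega(s)<2^{1-i}\}.$$

There are finitely many, and all have $i\ge2$. With $L_i=\int_{V_i}ds/s$,

$$\Phi(t)-\Phi(\tau)\le\sum_i\frac{8\cdot4^{-i}L_i}{i\log2}.$$

Put $h=K2^{-i}$, so that $\omega(t)/2\le h\le K\omega(\tau)$. An interval $[h^{72}\alpha,\alpha]$ has logarithmic length at most $72\,i\log2$. So the closure of $V_i$ contains $\lfloor L_i/(72\,i\log2)\rfloor$ such intervals with disjoint interiors. List all these intervals from right to left. Their parameters satisfy (30), because $\sum_i4^{-i}\le1$. ■

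For the numbers of Lemma 4.3, define

$$\xi_0=0,\qquad\delta_j=(1+\xi_j)h_j,\qquad\xi_{j+1}=\xi_j+\delta_jh_j.$$

Then

$$1+\xi_{j+1}=(1+\xi_j)(1+h_j^2). \tag{31}$$

*Lemma 4.4:* Given $K\ge1$ and $\kappa>0$, there are $\bar\delta\in(0,1/4)$ and $L$, independent of $t$ and $\tau$, with the following property. Let $1\le\nu\le M$, and suppose that

$$\delta_j\le\bar\delta,\qquad\|T_{\xi_j}(u_i,0)\|\ge\kappa(1+\xi_j)\qquad\text{for all }j<\nu\text{ and all }i. \tag{32}$$

Let $0<\alpha\le h_{\nu-1}^{72}\alpha_{\nu-1}$, and let $\hat x$ satisfy $\|\hat x'\|\le2\alpha$ and $\|\hat x\|\le3(1+\xi_\nu)\alpha$. Then there are a chain $(g_k,B_k)_{k\le N}$ and points with $x_{k+1}=x_k+d_k$ such that

$$B_0=I,\quad\|x_0\|\le3\tau,\quad B_N=B(\xi_\nu),\quad g_N=\alpha e_1,\quad x_N=\hat x.$$

For each $k<N$, the pair $(x_k,g_k)$ satisfies (29), $\|x_{k+1}\|\le\|x_k\|/2$, and for some $j<\nu$ and some $i$,

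$$\frac{\|g_{k+1}\|}{\|g_k\|}\le C\delta_j,\qquad\frac{\|d_k\|}{\|g_k\|}=\|T_{\xi_j}(u_i,0)\|+O((1+\xi_j)\delta_j). \tag{33}$$

*Proof:* For each $j<\nu$, take a cycle with parameters $h_j,\delta_j$, multiply its residuals by $\alpha_j$, and regard it as the transformed chain in (9) with $T=T_{\xi_j}$. In the original variables it leads from $B(\xi_j)$ to $B(\xi_{j+1})$, and its first residual is $\alpha_j(u_1,0)$. Choose its last residual to be $\alpha_{j+1}(u_1,0)$ if $j<\nu-1$, and $\alpha e_1$ if $j=\nu-1$. The cycles then join to form one chain.

Consider a step $k$ of cycle $j$, and omit the index $j$. We have $\tilde g_k=\lambda(u_i,\phi)$ with $|\phi|\le h$, and $\tilde d_k=-\lambda((u_i,0)+O(\delta))$. Since $(1+\xi)h=\delta$, transforming back gives

$$g_k=\lambda\big((u_i,0)+O(\delta)\big),\qquad g_k''=\lambda\phi,$$

$$d_k'=-\lambda(u_i+O(\delta)),\qquad d_k=-\lambda\big(T_\xi(u_i,0)+O((1+\xi)\delta)\big).$$

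Together with Lemma 4.2, these relations prove (33). For small $\bar\delta$, they and (32) also give

$$\tfrac\kappa2(1+\xi)\|g_k\|\le\|d_k\|\le2(1+\xi)\|g_k\|,\qquad|g_k''|\le2h\|g_k'\|. \tag{34}$$

Define $x_N=\hat x$ and $x_k=x_{k+1}-d_k$. We show by backward induction that

$$\|x_k'\|\le2\|g_k\|,\qquad\|x_k\|\le3(1+\xi)\|g_k\|,$$

where $\xi$ is the parameter of the cycle containing step $k$, and $\xi=\xi_\nu$ for $k=N$. The case $k=N$ is the hypothesis on $\hat x$. By (31), $1+\xi$ at most doubles from one index to the next. So the bounds at $k+1$, with (33) and (34), imply for small $\bar\delta$ that

$$\|x_{k+1}\|\le\tfrac13\|d_k\|,\qquad x_k'-g_k'=x_{k+1}'-d_k'-g_k'=O(\delta\|g_k\|).$$

The bounds at $k$ follow, as do $\|x_k\|\ge\frac23\|d_k\|$ and $\|x_{k+1}\|\le\|x_k\|/2$. In particular $\|x_0\|\le3\alpha_0\le3\tau$.

By (34), $\delta\|g_k\|\le(3/\kappa)h\|x_k\|$, so $\|x_k'-g_k'\|\le(C/\kappa)h\|x_k\|$. Finally,

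$$\|x_k\|\ge\|x_k'\|\ge\tfrac12\|g_k\|\ge\tfrac14h_j^{72}\alpha_j.$$

Thus (30) gives $h\le4K\omega(\|x_k\|)$, and both inequalities in (29) follow. ■

*Theorem 4.1:* Suppose that (7) fails, and let $\rho,c\in(0,1)$. There is a gradient system $F:R^3\to R^3$ that satisfies Assumption 2.1 at $0$, with $c_1=3/2$ and $J(0)=2P$, and has the following property. For the compatible matrix $B_0=2I$ and for some starting points arbitrarily close to $0$, Algorithm 2.1 reaches a point outside $X^*$ at which it repeats Steps 2 and 3 forever.

*Proof:* Put $\Xi=25/\rho$, and choose the $u_i$ with first coordinates of absolute value at most $1/\Xi$. Then

$$1\le\|T_\xi(u_i,0)\|\le\sqrt2\qquad(0\le\xi\le\Xi).$$

Take $K=1$ and $\kappa=1/(1+\Xi)$, and let $\tau$ be small. Since $\Phi$ is unbounded, we can choose $t$ in Lemma 4.3 so that $\xi_M\ge\sum_jh_j^2\ge\Xi$. Let $\nu$ be the first index with $\xi_\nu\ge\Xi$. For $j<\nu$ we have $\delta_j\le(1+\Xi)\omega(\tau)$, so (32) holds.

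Apply Lemma 4.4 with any admissible $\alpha$ and with $\hat x=\alpha e_1$. The last pair also satisfies (29), because $x_N=g_N=\alpha e_1$. For small $\tau$, (33) gives

$$\|d_k\|<2\|g_k\|,\qquad1-\|g_{k+1}\|^2/\|g_k\|^2\ge\rho\qquad(k<N). \tag{35}$$

Repeat the construction for a sequence $\tau\to0$, so that each trajectory begins at a point of at most half the norm of the last point of the preceding one. The constant in (29) is the same for all of them. Lemma 4.1 therefore gives one map $\hat F$ that interpolates all the data. If the first $\tau$ is small enough, its Jacobian is everywhere within $1/\Xi$ of $P$. Put $F=2\hat F$.

Start Algorithm 2.1 at the first point of any trajectory, with the matrix $2I$. By (35), each unit step is feasible and accepted with $p=0$. The run therefore follows the trajectory, with residuals $2g_k$ and matrices $2B_k$, up to $x_N$. Note that $F(x_N)\neq0$.

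We show that every trial step at $x_N$ is rejected. Write $\xi=\xi_\nu$, $\beta=1+\xi^2$, $\Delta=2c^p$ and $d_N^p=\alpha s$. Then $s$ minimizes $\|e_1+B(\xi)s\|$ subject to $\|s\|\le\Delta$. Divide both reductions by $4\alpha^2$.

Compare $s$ with the feasible vector $-\theta e_1$, where $\theta=\min\{\Delta,1/(2\beta)\}$. As $B(\xi)e_1=(\beta,0,-\xi)^T$,

$$Pred\ge\theta\beta-\theta^2\beta^2\ge\min\{\beta\Delta/2,\ 1/4\}.$$

Comparison with $0$ gives $\|B(\xi)s\|\le2$. Hence $|\beta s_1-\xi s_3|\le2$, and $|s_1|\le(2+2\xi)/\beta\le4/\Xi$. Put $y=(\hat F(x_N+\alpha s)-\hat F(x_N))/\alpha$. Then $\|y-Ps\|\le\Delta/\Xi$, so

$$Ared=-e_1^Ty-\tfrac12\|y\|^2\le|s_1|+\Delta/\Xi\le\min\{2\Delta,\ 6/\Xi\}.$$

It follows that $r_N^p\le\max\{4/\beta,\ 24/\Xi\}<\rho$ for every $p$. ■

*Theorem 4.2:* Suppose that (8) fails. There is a gradient system $F:R^2\to R^2$ that satisfies Assumption 2.1 at $0$, with $J(0)=P$, and has the following property. For the compatible matrix $B_0=I$ and for some starting points arbitrarily close to $0$, the iterates of Algorithm 2.2 satisfy $\|x_k\|\to\infty$.

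*Proof:* There is $\sigma>0$ such that $\Phi(t)\ge\sigma\log(1/\omega(t))$ for some arbitrarily small values of $t$. Fix $K\ge1$ with $K^2\sigma\ge5\cdot576$. Take $\kappa=1/2$. The second condition in (32) then always holds, because $\|T_\xi e_1\|=(1+\xi^2)^{1/2}$.

Let $\tau$ satisfy $K\omega(\tau)\le\bar\delta$. By (30), we can choose $t$ so that $\sum_jh_j^2\ge4\log(1/\omega(t))$. By (31),

$$1+\xi_M\ge\exp\Big(\tfrac12\sum_jh_j^2\Big)\ge\omega(t)^{-2}.$$

Consequently,

$$\delta_{M-1}\ge\tfrac12(1+\xi_M)\cdot\tfrac12\omega(t)\ge\tfrac12>\bar\delta.$$

Let $\nu$ be the first index with $\delta_\nu>\bar\delta$. Since $\delta_0=h_0\le\bar\delta$, we have $1\le\nu<M$.

Write $\xi=\xi_\nu$, and apply Lemma 4.4 with $\alpha=\alpha_\nu$ and $\hat x=2\alpha(1,\xi)^T$. The next step is $d_N=-B(\xi)^{-1}\alpha e_1=-\alpha(1,\xi)^T$, so $x_{N+1}=x_N/2$. Prescribe

$$g_{N+1}=(1-\mu)g_N,\qquad0<\mu<1.$$

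For $k=N,N+1$ we have $g_k''=0$ and $\|x_k\|\ge\alpha_\nu$. Therefore

$$|g_k'-x_k'|\le\alpha\le\frac{2\|x_k\|}{1+\xi}\le\frac{2h_\nu}{\bar\delta}\|x_k\|\le\frac{2K}{\bar\delta}\,\omega(\|x_k\|)\|x_k\|.$$

Thus (29) holds at these two points, with a constant independent of $\tau$ and $\mu$.

We have $y_N=-\mu g_N$ and $y_N^Td_N>0$. The equation $B_{N+1}d_N=y_N$ gives

$$d_{N+1}=\frac{1-\mu}{\mu}\,d_N.$$

Choose $\mu$ so small that $x_{N+2}''\le-1$.

As in Theorem 4.1, repeat the construction for a sequence $\tau\to0$, and interpolate all the pairs with $k\le N+1$ by one function $\varphi$ from Lemma 4.1. We may assume that all these points lie in $N(0,1/4)$. Using a smooth cutoff, change $\varphi$ outside $N(0,1/2)$ so that $\varphi(x)=x''$ for $\|x\|\ge1$. Then $F=\nabla\varphi$ still satisfies Assumption 2.1 with $b=1/4$.

Started at the first point of any trajectory, Algorithm 2.2 follows it and reaches the half-plane $x''\le-1$, where $F=e_2$. From then on $d_k''=-e_2^TB_k^{-1}e_2<0$. So the iterates stay in this half-plane, $y_k=0$, and $B_k$ no longer changes. The same nonzero step is repeated, and $\|x_k\|\to\infty$. ■

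The four theorems together give the criteria stated in Section I.

*Corollary 4.1:* Fix a modulus $\omega$ and $\rho,c\in(0,1)$.

(a) Algorithm 2.1 is locally superlinearly convergent on every problem, of any dimension, that satisfies Assumption 2.1 with $c_1>1$ if and only if (7) holds.

(b) Algorithm 2.2 is locally superlinearly convergent on every problem, of any dimension, that satisfies Assumption 2.1 if and only if (8) holds.

Both statements remain true if the requirement on the rate is deleted from Definition 2.1.

As an illustration, let $\omega(t)=(\log(1/t))^{-a}(\log\log(1/t))^{\beta}$ for small $t$, where $a>0$. With $\ell=\log(1/t)$, we have $\log(1/\omega)\sim a\log\ell$ and $d\Phi/d\ell\sim a^{-1}\ell^{-2a}(\log\ell)^{2\beta-1}$. Corollary 4.1 then gives Table I.

TABLE I. LOCAL BEHAVIOUR UNDER ASSUMPTION 2.1

| Modulus | Algorithm 2.1 ($c_1>1$) | Algorithm 2.2 |
|---|---|---|
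| $a>1/2$, or $a=1/2$ and $\beta<0$ | superlinear | superlinear |
| $a=1/2$ and $0\le\beta<1/2$ | can stall | superlinear |
| $a<1/2$, or $a=1/2$ and $\beta\ge1/2$ | can stall | can diverge |

## V. Conclusions

We have found the limit to which Hölderian continuity can be relaxed for two BFGS methods under a local error bound. The setting is that of Jacobians that are symmetric positive semidefinite at the solutions, with initial matrices near a compatible one. The limit is (7) for the trust region method with $c_1>1$, and (8) for the unit step method. Up to these limits, superlinear convergence follows without hypothesis (5). Beyond them, even local convergence can fail, in three and two variables respectively.

The results are asymptotic and assume exact arithmetic with stopping tolerance zero. We do not claim the order $1+\upsilon$ that [5] derives from (5), and Theorem 3.2 does not cover the boundary value $c_1=1$.
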